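\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dn}{d_{\mathrm{nom}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Order-Optimal Spacing Bands for Flexible Distributed Flocking of Unicycles in Nondegenerate Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flexible flocking replaces the single inter-agent distance of an $\alpha$-lattice by spacings that adapt within a band $[a,b]$. Li and Jayawardhana stated that such a policy makes unicycles converge on every connected graph, however narrow the band. This paper disproves that statement and gives sufficient band widths together with lower bounds. Spacing is measured through the gradient of a field, which is assumed to have a uniformly invertible Hessian and bounded second and third derivatives. On a static connected graph of maximum degree $\Delta$, a distributed law that gathers the flock around the critical point of the field brings every edge into the band from almost every initial configuration, provided that $b/a\ge4\sqrt{2\Delta}$. This ratio is independent of the number $N$ of agents, and on some graphs no law succeeds below $\sqrt\Delta-1$. A second law converges exponentially from every configuration in which neighbors are distinct, provided that $b/a\ge c-1$, where $c$ is the length of a longest cycle. Below $c-1$, no collision-free law with continuous dependence on the initial positions converges uniformly on compact sets. Both laws prevent collisions between neighbors. For range-limited graphs with hysteresis and $b/a\ge N-1$, the second law also preserves connectivity and prevents all collisions.
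\end{abstract}

\section{Introduction}

Flocking is a basic form of cooperation among mobile robots. Following Reynolds \cite{Reynolds}, each agent should use local information to stay near its flockmates without running into them. The usual geometric target is the $\alpha$-lattice of Olfati-Saber \cite{Olfati}, in which all neighbors are at the same distance. Many graphs cannot be drawn in the plane in this way.

To overcome this, Li and Jayawardhana \cite{LJ} proposed an adaptive spacing policy (ASP) for unicycles that exchange only field gradient measurements. Each desired spacing moves within a band $[a,b]$ of ratio $\rho=b/a$. Their main result \cite[Theorem III.1]{LJ} states that the spacing errors vanish on every static connected graph, for every $\rho>1$. Its proof applies LaSalle's principle without including the states of the policy, which can be unbounded. We show in Section~\ref{sec:example} that for every $\rho$ the statement fails on some graph, even though the band is realizable on that graph. The question is therefore how large $\rho$ must be, and whether it must grow with the flock.

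To our knowledge, other work does not answer this question. The laws in \cite{LJ2} regulate the gap between an agent and the centroid of its neighbors, and not the gap on each edge. Jardine and Givigi \cite{Jardine} negotiate bounded spacings, assuming a stable homogeneous flocking law, and validate the negotiation by simulation. Chen \cite{Chen} bounds the distances at equilibria of attraction-repulsion laws, with constants that depend on the number of agents. Almost global formation control is available for triangulated graphs \cite{CBB} and, with additional exchanged scalars, for any connected graph \cite{Zhao}, but it needs a feasible target in advance. The least realizable edge-length ratio of a graph is its dilation coefficient \cite{Milanic}. A coloring shows that it is $O(\sqrt\Delta)$ for maximum degree $\Delta$ \cite{Kaminski}, but this does not provide a feedback law.

Collision avoidance adds a topological constraint. Ryzhov Rando \emph{et al.} \cite{Ryzhov} show that no locally Lipschitz time-invariant feedback stabilizes a prescribed shape without collisions from every collision-free configuration. A band is a larger target than a shape, and we find the exact ratio at which the corresponding obstruction disappears.

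For fields that satisfy Assumption~\ref{as:field} below, the contributions are the following.
\begin{enumerate}
\item If $\rho\ge4\sqrt{2\Delta}$, a distributed law achieves flexible flocking on any static connected graph from almost every initial configuration (Theorem~\ref{thm:degree}). In the worst case over graphs, the order $\sqrt\Delta$ is optimal among all control laws.
\item If $\rho\ge c-1$, where $c$ is the length of a longest cycle, a second law converges exponentially from every collision-free configuration. On every connected graph, this is the exact threshold for collision-free convergence that is continuous in the initial positions and uniform on compact sets (Theorem~\ref{thm:cycle}).
\item For $N$ agents with $\rho\ge N-1$, the second law extends to dynamic graphs with hysteresis and preserves their connectivity (Theorem~\ref{thm:dynamic}).
\end{enumerate}
Both laws use the same information as in \cite{LJ}, with different potentials and steering. In each case the positions converge, and the spacing error of \cite{LJ} tends to zero on every edge.

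Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:static} treats static graphs and Section~\ref{sec:dynamic} dynamic ones. Section~\ref{sec:example} analyzes the law of \cite{LJ} on an example, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

There are $N\ge2$ agents with positions $p_i\in\R^2$, headings $\theta_i$ and dynamics
\begin{equation}\label{eq:model}
\dot p_i=v_io_i,\qquad \dot\theta_i=\omega_i,\qquad o_i=(\cos\theta_i,\sin\theta_i)^\top .
\end{equation}
They move in a scalar field $J$. As in the controller of \cite{LJ}, agent $i$ has access to its heading, the gradient $X_i=\nabla J(p_i)$ and the Hessian $\nabla^2J(p_i)$, in a frame whose orientation is common to all agents. We write $p$, $X$ and $v$ for the stacked vectors.

\begin{assumption}\label{as:field}
The field $J$ is $C^3$ with bounded second and third derivatives. There is $h>0$ such that $\|\nabla^2J(x)\xi\|\ge h\|\xi\|$ for all $x,\xi\in\R^2$.
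\end{assumption}

This assumption is in force throughout. By Hadamard's global inverse theorem, it makes $\nabla J$ a $C^2$ diffeomorphism of the plane. It covers every nondegenerate quadratic field, and $J(x)=\frac12\|x\|^2$ gives the standard problem with $X_i=p_i$. It does not cover the cubic field simulated in \cite{LJ}. Some nondegeneracy is necessary, since in an affine field all the $X_i$ are always equal.

\subsection{Communication Topology}

The graph $\cG=(\cV,\cE)$ is undirected and connected. Agent $i$ receives $X_j$, and nothing else, from each neighbor $j\in\cN_i$. Sums over $\cE$ count each edge once. We denote by $\Delta$ the maximum degree and by $c$ the number of edges of a longest simple cycle, with $c=2$ for a tree.

\subsection{Flexible Flocking Cohesion}

The spacing and the direction of a pair are
\[
\mu_{ij}=\|X_i-X_j\|,\qquad u_{ij}=(X_i-X_j)/\mu_{ij}.
\]
The set of collision-free configurations is
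\[
\cQ=\{p:\ \mu_{ij}>0\text{ for all }\{i,j\}\in\cE\}.
\]
As in \cite{LJ}, the static problem places no constraint on agents that are not neighbors.

Given $\dn,\lambda>0$, the ASP of \cite{LJ} is
\begin{equation}\label{eq:asp}
\begin{aligned}
D^*_{ij}&=\dn\exp\Big(\lambda\tanh\frac{d_{ij}-\dn}{2}\Big),\\
\dot d_{ij}&=\tanh\frac{e_{ij}}{2},\qquad e_{ij}=\mu_{ij}-D^*_{ij},
\end{aligned}
\end{equation}
with $d_{ij}(0)=\dn$. Its values lie in $(a,b)$, where
\[
a=\dn\exp(-\lambda),\qquad b=\dn\exp(\lambda).
\]
We call $[a,b]$ the \emph{band} and $\rho=b/a=\exp(2\lambda)$ its \emph{ratio}.

\subsection{Problem Formulation}

\textbf{Flexible Flocking Cohesion Problem in a Given Band:} Find a distributed law under which
\begin{enumerate}
\item the solution exists and remains in $\cQ$ for all $t\ge0$;
\item $p(t)$ converges to a configuration with $\mu_{ij}\in[a,b]$ on every edge;
\item $e_{ij}(t)\to0$ on every edge.
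\end{enumerate}
A solution with these properties is said to achieve \emph{flexible flocking cohesion}. The third property implies the conclusion $\sum_{\cE}e_{ij}\to0$ of \cite[Theorem III.1]{LJ}.

\section{Spacing and Control Design on a Static Graph}\label{sec:static}

We begin with the spacing policy and the controller structure shared by both laws. We then choose the two potentials.

\subsection{Adaptive Spacing Policy}

Let
\[
\eps(\mu)=\mu-\min\{b,\max\{a,\mu\}\},\qquad \eps_{ij}=\eps(\mu_{ij}).
\]
This is the error of the memoryless policy that selects the point of the band nearest to $\mu_{ij}$. Any policy with values in the band has an error of at least $|\eps_{ij}|$ in magnitude, so our lower bounds apply to all such policies.

Our controllers do not feed back the integrators $d_{ij}$. The next lemma shows that reaching the band is enough for the errors of \eqref{eq:asp} to vanish.

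\begin{lemma}\label{lem:asp}
If $\mu_{ij}(t)\to\mu^\infty\in[a,b]$, then $e_{ij}(t)\to0$.
\end{lemma}

\begin{proof}
The spacing $D^*_{ij}$ is an increasing function of $d_{ij}$ with range $(a,b)$. Fix $\delta>0$ and consider times so large that $|\mu_{ij}-\mu^\infty|<\delta$. While $D^*_{ij}\ge\mu^\infty+2\delta$, we have $\dot d_{ij}\le-\tanh(\delta/2)$. Since $\mu^\infty+2\delta>a$, this region is left in finite time and is not entered again. The region $D^*_{ij}\le\mu^\infty-2\delta$ is treated symmetrically. Hence $D^*_{ij}\to\mu^\infty$.
\end{proof}

\subsection{Distributed Flocking Controller}

For a potential $P(X)$ and any gains $K_f,K_\omega>0$, let
\begin{equation}\label{eq:law}
v_i=-K_f\,o_i^\top\nabla^2J(p_i)\nabla_{X_i}P,\qquad \omega_i=K_\omega\cos t .
\end{equation}
The speed has the form used in \cite{LJ}. The periodic steering is taken from Lin, Francis and Maggiore \cite{Lin}. It makes each heading oscillate permanently with amplitude $K_\omega$, which may be arbitrarily small.

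With $V(p)=P(X(p))$, the closed loop satisfies
\begin{equation}\label{eq:loop}
\dot p_i=-K_f\,o_io_i^\top\nabla_{p_i}V,\qquad \dot V=-\|v\|^2/K_f .
\end{equation}
Each $o_i(t)$ has period $T=2\pi$ and is not confined to a line. Therefore $\int_0^To_io_i^\top dt\succeq\nu I$ for some $\nu>0$. Changing $\theta_i(0)$ conjugates this integral by a rotation, so $\nu$ depends only on $K_\omega$.

\begin{lemma}\label{lem:period}
Let $p$ solve \eqref{eq:loop} on $[nT,(n+1)T]$ for any function $V$ whose gradient is $L$-Lipschitz near each point of this arc. Let $\ell_n$ be the length of the arc and $\delta_n$ the decrease of $V$ along it. Then
\begin{equation}\label{eq:period}
\ell_n\le\sqrt{K_fT\delta_n},\qquad
\delta_n\ge\frac{K_f\nu\,\|\nabla V(p(nT))\|^2}{(1+K_fLT)^2}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\|\dot p\|=\|v\|$ and $\int\|v\|^2dt=K_f\delta_n$, so the first bound is the Cauchy--Schwarz inequality. Put $w=\nabla V(p(nT))$. Along the arc, $\|\nabla V-w\|\le L\ell_n$ and $o_i^\top\nabla_{p_i}V=-v_i/K_f$. The triangle inequality in $L^2$ gives
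\begin{align*}
\sqrt\nu\,\|w\|&\le\Big(\int\sum_i(o_i^\top w_i)^2dt\Big)^{1/2}\\
&\le\sqrt{\delta_n/K_f}+\sqrt T L\ell_n\\
&\le(1+K_fLT)\sqrt{\delta_n/K_f}.\qedhere
\end{align*}
\end{proof}

\subsection{Flocking Cohesion with a Size-Independent Band}

The first potential is
\begin{equation}\label{eq:P1}
P=\frac12\sum_{i\in\cV}\|X_i\|^2-\sum_{\cE}\big(a^2\ln\mu_{ij}+\eta\mu_{ij}\big),
\end{equation}
where $\eta=8a^2/b$. Its gradient
\begin{equation}\label{eq:grad1}
\nabla_{X_i}P=X_i-\sum_{j\in\cN_i}\Big(\frac{a^2}{\mu_{ij}}+\eta\Big)u_{ij}
\end{equation}
requires only the band and the locally available gradients. The first term draws the flock toward the critical point of $J$, like the navigational feedback of \cite{Olfati}.

Logarithmic repulsion is known to separate the points of energy minimizers when all pairs interact; see \cite{RotaNodari} and Lieb's argument in \cite{Rougerie}. Here we need two-sided bounds, on an arbitrary graph, at every critical point with a positive semidefinite Hessian. The upper bound comes from the constant repulsion $\eta$. Through a trace argument of Earnshaw type, it destabilizes any agent with too many close neighbors.

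\begin{lemma}\label{lem:landscape}
Let $\rho\ge4\sqrt{2\Delta}$ and let $P$ be as in \eqref{eq:P1}. If $\nabla P=0$ and $\nabla^2P\succeq0$ at a collision-free configuration, then $a<\mu_{ij}<b$ on every edge.
\end{lemma}

\begin{proof}
The Hessian of $z\mapsto-a^2\ln\|z\|-\eta\|z\|$ at $z=X_i-X_j$ has the eigenvalue $a^2/\mu_{ij}^2$ along $u_{ij}$ and the eigenvalue $-a^2/\mu_{ij}^2-\eta/\mu_{ij}$ orthogonally to it. Thus it equals
\[
B_{ij}=\alpha_{ij}M_{ij}-\frac{\eta}{2\mu_{ij}}I,\qquad
\alpha_{ij}=\frac{a^2}{\mu_{ij}^2}+\frac{\eta}{2\mu_{ij}},
\]
where $M_{ij}=2u_{ij}u_{ij}^\top-I$ is a reflection.

For the lower bound, define a symmetric matrix $A$ by
\[
\xi^\top A\xi=\sum_{\cE}\alpha_{ij}(\xi_i-\xi_j)^\top M_{ij}(\xi_i-\xi_j).
\]
Since $0\preceq\nabla^2P\preceq I+A$, we have $A\succeq-I$. Rotating every $\xi_i$ by $\pi/2$ preserves $\|\xi\|$ and changes the sign of $\xi^\top A\xi$. Hence also $A\preceq I$, and $\|A\|\le1$. For an edge $\{i,j\}$, the $(i,j)$ block of $A$ is $-\alpha_{ij}M_{ij}$, which has norm $\alpha_{ij}$. It follows that $a^2/\mu_{ij}^2<\alpha_{ij}\le1$, so $\mu_{ij}>a$.

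For the upper bound, the $i$th diagonal block of $\nabla^2P$ is $I+\sum_{j\in\cN_i}B_{ij}$, with trace
\[
2-\eta\sum_{j\in\cN_i}\frac1{\mu_{ij}}\ge0 .
\]
If this trace were zero, semidefiniteness would force the whole $i$th block row to vanish. This is impossible, because that row contains $-B_{ij}\ne0$ for a neighbor $j$. Thus $\sum_{j\in\cN_i}1/\mu_{ij}<2/\eta$. Since \eqref{eq:grad1} vanishes,
\[
\|X_i\|<\frac{2a^2}{\eta}+\eta\Delta=\frac b4+\frac{8a^2\Delta}{b}\le\frac b2,
\]
where the last step uses $b^2\ge32a^2\Delta$. Therefore $\mu_{ij}<b$.
\end{proof}

\begin{theorem}\label{thm:degree}
Let Assumption~\ref{as:field} hold, let $\cG$ be static and connected, and suppose that
\[
\rho\ge4\sqrt{2\Delta}.
\]
Apply \eqref{eq:law} with the potential \eqref{eq:P1} to the unicycles \eqref{eq:model}, and fix any initial headings. For every $p(0)\in\cQ$, the solution remains in $\cQ$ and $p(t)$ converges along a path of finite length. For Lebesgue almost every $p(0)\in\cQ$, it achieves flexible flocking cohesion, and after a finite time all edges satisfy $a<\mu_{ij}(t)<b$.
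\end{theorem}

\begin{proof}
\emph{Step 1: Collision avoidance.} Since $\ln\mu\le\mu$, we have $P\ge\frac12\|X\|^2-C\|X\|$ for some $C$. On bounded sets, $P\to\infty$ as the spacing of any edge tends to zero. As $p\mapsto X$ is a diffeomorphism, the sublevel sets of $V$ are compact subsets of $\cQ$. By \eqref{eq:loop}, the solution stays in one of them for all time, and Lemma~\ref{lem:period} holds along it with a single $L$.

\emph{Step 2: Convergence.} We follow the finite-length argument of \L ojasiewicz; see \cite{Absil}. His inequality says that, if $P$ is real analytic near $X^*$, then
\[
|P(X)-P(X^*)|^\vartheta\le C\|\nabla P(X)\|
\]
near $X^*$ for some $C>0$ and $\vartheta\in(0,1)$.

Let $V_\infty=\lim_{t\to\infty} V(p(t))$ and $E_n=V(p(nT))-V_\infty$, so that $\delta_n=E_n-E_{n+1}$. If some $E_n$ is zero, the positions are constant from then on. Suppose that all $E_n$ are positive. The accumulation points of $X(nT)$ form a compact set on which $P=V_\infty$. Cover it by finitely many neighborhoods on which the above inequality holds, and take the largest exponent. Using $\|\nabla V\|\ge h\|\nabla P\|$ and \eqref{eq:period}, we get $E_n^\vartheta\le C'\sqrt{\delta_n}$ for all large $n$. By concavity of $s\mapsto s^{1-\vartheta}$,
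\[
\sqrt{\delta_n}\le C'\frac{\delta_n}{E_n^{\vartheta}}
\le\frac{C'}{1-\vartheta}\big(E_n^{1-\vartheta}-E_{n+1}^{1-\vartheta}\big).
\]
In both cases $\sum_n\ell_n<\infty$, so $p(t)$ converges. By \eqref{eq:period}, its limit is a critical point of $V$.

\emph{Step 3: Instability of saddles.} Call a critical point $p^*$ a saddle if $H=\nabla^2V(p^*)$ has a negative eigenvalue. Since $V$ is $C^2$, the period map $\Phi:p(0)\mapsto p(T)$ is a $C^1$ diffeomorphism of $\cQ$ onto an open subset of $\cQ$, and $\Phi(p^*)=p^*$.

The derivative $\Psi=D\Phi(p^*)$ is the period map of \eqref{eq:loop} with $V$ replaced by $q(\xi)=\frac12\xi^\top H\xi$. If $\sigma$ is the least modulus of a nonzero eigenvalue of $H$, then $\|H\xi\|^2\ge2\sigma|q(\xi)|$. Lemma~\ref{lem:period}, applied to $q$, gives $\chi>0$ such that
\[
q(\Psi\xi)\le q(\xi)-\chi|q(\xi)|\qquad\text{for all }\xi .
\]
At a saddle we can choose $\xi$ with $q(\xi)<0$, and then $|q(\Psi^n\xi)|\ge(1+\chi)^n|q(\xi)|$. Hence $\Psi$ has an eigenvalue of modulus greater than one.

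\emph{Step 4: Avoidance of saddles.} We argue as in \cite{Lee,Panageas}. The center-stable manifold theorem \cite[Theorem III.7]{Shub} applies to a fixed point of a $C^1$ local diffeomorphism with such an eigenvalue. It provides an open ball around the point and a $C^1$ disc of dimension less than $2N$ that contains every point whose forward orbit stays in the ball.

Countably many of these balls cover all saddles. A solution that converges to a saddle eventually stays in one of them. Its initial position then lies in the preimage of the corresponding disc under some $\Phi^n$. These preimages form a countable family of null sets.

For every other $p(0)$, the limit satisfies $\nabla V=0$ and $\nabla^2V\succeq0$. The same holds for $P$, because the two Hessians are congruent at a critical point. Lemmas~\ref{lem:landscape} and \ref{lem:asp} complete the proof.
\end{proof}

The usual packing argument (cf.\ \cite{Kaminski}) shows that the order $\sqrt\Delta$ cannot be improved.

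\begin{proposition}\label{prop:packing}
For all $N>\Delta\ge2$ there is a connected graph with $N$ vertices and maximum degree $\Delta$ on which every configuration satisfies
\[
\max_{\cE}|\eps_{ij}|\ge a-\frac{a+b}{\sqrt\Delta}.
\]
If $\rho<\sqrt\Delta-1$, no control law makes all spacing errors on this graph tend to zero, from any initial state.
\end{proposition}

\begin{proof}
Attach a path with $N-\Delta$ new vertices to one vertex of a clique on $\Delta$ vertices. Let $\delta=\max_{\cE}|\eps_{ij}|$; we may assume $\delta<a$. The open discs of diameter $a-\delta$ centered at the points $X_i$ of the clique are disjoint. Their union has diameter at most $(b+\delta)+(a-\delta)$. A planar set of diameter $s$ has area at most $\pi s^2/4$, so $\Delta(a-\delta)^2\le(a+b)^2$.
\end{proof}

\subsection{Flocking Cohesion from Every Configuration}

The second potential depends only on gradient differences, and an edge exerts no force while it is in the band. For a range $r\in(b,\infty]$, let
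\begin{equation}\label{eq:P2}
P=\sum_{\cE}\phi(\mu_{ij}),\qquad
\phi(\mu)=\int_a^\mu\frac{\eps(s)\,ds}{s(1-s/r)} .
\end{equation}
For a static graph one may take $r=\infty$, with $s/r=0$. The function $\phi$ vanishes on the band, is positive elsewhere in $(0,r)$, and tends to infinity at $0$ and at $r$. We have
\[
\nabla_{X_i}P=\sum_{j\in\cN_i}f_{ij}u_{ij},\qquad f_{ij}=\phi'(\mu_{ij}).
\]
Call an edge \emph{short} if $\mu_{ij}<a$ and \emph{long} if $\mu_{ij}>b$. The force $f_{ij}$ is negative on short edges, positive on long edges and zero otherwise.

The next lemma shows that these forces cannot balance when $\rho\ge c-1$. Its proof uses a cut-or-cycle alternative in the manner of Minty \cite{Minty}.

\begin{lemma}\label{lem:force}
Let $\rho\ge c-1$ and let $P$ be as in \eqref{eq:P2}. If $0<\mu_{ij}<r$ on all edges, then
\[
\max_{\cE}|f_{ij}|\le|\cE|\sqrt N\,\|\nabla P\| .
\]
\end{lemma}

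\begin{proof}
Put $\Gamma=\sqrt N\|\nabla P\|$. Fix an edge $\{k,l\}$ and define heights $y_i=u_{lk}^\top X_i$, so that $y_l-y_k=\mu_{kl}$. For any $S\subseteq\cV$, the forces inside $S$ cancel, and
\begin{equation}\label{eq:cut}
-u_{lk}^\top\sum_{i\in S}\nabla_{X_i}P
=\sum_{i\in S}\sum_{j\in\cN_i\setminus S}f_{ij}\frac{y_j-y_i}{\mu_{ij}} .
\end{equation}
The left side has magnitude at most $\Gamma$.

Suppose that $\{k,l\}$ is long. Allow a step $i\to j$ along a short edge if $y_j>y_i$, and along a long edge if $y_j<y_i$. Let $S$ be the set of vertices reachable from $k$, including $k$. Every step raises the height by less than $a$, and the step $k\to l$ is not allowed. If $l\in S$, a simple path of allowed steps from $k$ to $l$ forms a cycle with $\{k,l\}$. This path has at most $c-1$ steps, which gives the contradiction
\[
b<y_l-y_k<(c-1)a\le b .
\]
Hence $l\notin S$. No allowed step leaves $S$, so every term on the right of \eqref{eq:cut} is nonnegative. One of them is $f_{kl}$, and thus $f_{kl}\le\Gamma$.

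Suppose now that $\{k,l\}$ is short, and take $S=\{i:y_i\le y_k\}$. All factors $(y_j-y_i)/\mu_{ij}$ in \eqref{eq:cut} lie in $(0,1]$. The short edges give negative terms, one of which is $f_{kl}$. There are at most $|\cE|-1$ long edges, and each contributes at most $\Gamma$ by the first case. Therefore $|f_{kl}|\le|\cE|\Gamma$.
\end{proof}

\begin{theorem}\label{thm:cycle}
Let Assumption~\ref{as:field} hold and let $\cG$ be static and connected.

(i) Suppose that $\rho\ge c-1$, and apply \eqref{eq:law} with the potential \eqref{eq:P2}. Every solution that starts with $0<\mu_{ij}<r$ on all edges keeps this property and achieves flexible flocking cohesion. Its limit $p^\infty$ satisfies
\begin{equation}\label{eq:rate}
\max_{\cE}|\eps_{ij}(t)|+\|p(t)-p^\infty\|\le C\exp(-\gamma t).
\end{equation}
The rate $\gamma>0$ is independent of the initial state, and $C$ depends on that state only through an upper bound on $V(p(0))$.

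(ii) Suppose that $\rho<c-1$. There is a compact set $\cK$ of configurations with pairwise distinct positions that has the following property. Take any control law, possibly centralized, dynamic and time-varying, with fixed initial headings and controller states. If its solutions from $\cK$ remain in $\cQ$ for all $t\ge0$, and $p(t)$ is continuous in $(t,p(0))$, then
\begin{equation}\label{eq:obstruction}
\max_{p(0)\in\cK}\ \max_{\cE}|\eps_{ij}(t)|\ge\frac{(c-1)a-b}{c}>0
\end{equation}
for every $t\ge0$.
\end{theorem}

\begin{proof}
(i) Fix $\bar V\ge\max\{1,V(p(0))\}$. On $\{V\le\bar V\}$, all edge spacings lie in a compact subinterval of $(0,r)$. By Assumption~\ref{as:field}, $\nabla V$ is bounded on this set and is Lipschitz near each of its points with a common constant. Since $V$ does not increase, the solution exists for all time and stays in this set.

On the same compact interval, $\phi$, $(\phi')^2$ and $\eps^2$ are bounded by constant multiples of one another. Lemma~\ref{lem:force} and $\|\nabla V\|\ge h\|\nabla P\|$ therefore give
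\begin{equation}\label{eq:PL}
V\le C_1(\bar V)\|\nabla V\|^2\qquad\text{on }\{V\le\bar V\}.
\end{equation}
By Lemma~\ref{lem:period}, the values $V_n=V(p(nT))$ satisfy
\[
V_{n+1}\le(1-\chi(\bar V))V_n
\]
for some $\chi(\bar V)\in(0,1)$. After a number of periods bounded in terms of $\bar V$, we have $V_n\le1$, and from then on the factor $1-\chi(1)$ applies. As $\ell_n\le\sqrt{K_fTV_n}$, the remaining path length also decays geometrically. This proves \eqref{eq:rate}, and Lemma~\ref{lem:asp} gives $e_{ij}\to0$.

(ii) Since $\rho>1$, we have $c\ge3$. Label a longest cycle $1,\dots,c$ and fix $\sigma>0$. For $\zeta$ in the torus $(S^1)^{c-1}$ of tuples of unit vectors, set
\[
X_1=0,\qquad X_{k+1}=X_k+\sigma3^{-k}\zeta_k\quad(1\le k<c).
\]
These points are distinct, because $\sum_{m>k}3^{-m}<3^{-k}$, and their norms are less than $\sigma/2$. Give the other agents fixed distinct gradients of norm $\sigma$. Let $\cK$ be the corresponding set of positions.

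For each $t$, consider the map of the torus to itself given by
\[
\zeta\mapsto\big(u_{21}(t),u_{32}(t),\dots,u_{c,c-1}(t)\big).
\]
At $t=0$ it is the identity, and by hypothesis these maps form a homotopy. Each of them therefore has degree one and is onto. So at every time $t$ there is a solution from $\cK$ for which all $c-1$ directions are equal. For this solution, $\mu_{1c}=\sum_{k<c}\mu_{k,k+1}$ at time $t$. With $\delta=\max_{\cE}|\eps_{ij}(t)|$, we obtain $b+\delta\ge(c-1)(a-\delta)$, which is \eqref{eq:obstruction}.
\end{proof}

Straight chains play a similar role in the topology of hard discs in a box \cite{BBK}. Part (ii) also shows that, when $\rho<c-1$, the entry time in Theorem~\ref{thm:degree} cannot be made uniform over all of $\cK$.

\begin{remark}
In part (i), periodic steering is not needed for $\eps_{ij}\to0$. Put $w_i=\nabla_{p_i}V$ and $o_i^\perp=(\sin\theta_i,-\cos\theta_i)^\top$, and steer by $\omega_i=K_f(o_i^\perp)^\top w_i$, as in \cite{LJ}. Then \eqref{eq:loop} still holds, and $v$ and $\omega$ are Lipschitz in time. Since $v\in L^2$, we get $v\to0$. Almost everywhere,
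\[
\dot v_i=\omega_i^2-K_fo_i^\top\dot w_i,\qquad\|\dot w\|\le L\|v\| .
\]
Hence $\int_t^{t+1}\omega_i^2\,ds\to0$, and so $\omega_i\to0$. It follows that $w\to0$, and \eqref{eq:PL} gives $V\to0$. For this variant we claim neither a rate nor convergence of $p$.
\end{remark}

\section{Extension to Dynamic Interaction Topology}\label{sec:dynamic}

Suppose now that two agents can communicate only while $\mu_{ij}<r$, where $b<r<\infty$. A barrier potential is infinite on an edge created at $\mu_{ij}=r$. We therefore depart from the switching rule of \cite{LJ} and create edges with hysteresis, as in \cite{Ji}.

Fix $r_0\in[b,r)$, which may be arbitrarily close to $r$. Let $\cE(t)$ consist of the pairs with $\mu_{ij}(0)<r$ and the pairs with $\mu_{ij}(s)\le r_0$ for some $s\le t$. The policy \eqref{eq:asp} of an edge starts when that edge is created.

\begin{theorem}\label{thm:dynamic}
Let Assumption~\ref{as:field} hold and let $\rho\ge N-1$. Suppose that the initial positions are distinct and that $\cG(0)$ is connected. Apply \eqref{eq:law} with the potential \eqref{eq:P2} summed over $\cE(t)$. Then no two agents collide, and every edge stays within the range $r$ once created, so connectivity is preserved. The graph is eventually constant, flexible flocking cohesion is achieved on it, and the positions converge exponentially.

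If instead $\rho<N-1$, there is a compact set $\cK$ of such initial configurations on which \eqref{eq:obstruction} holds with $c=N$, for every law that keeps its initial edges and satisfies the hypotheses of Theorem~\ref{thm:cycle}(ii).
\end{theorem}

\begin{proof}
At most $\binom N2$ edges are created. Each raises $V$ by $\phi(r_0)$, and $V$ does not increase between creations. Hence
\[
V(t)\le V(0)+\binom N2\phi(r_0).
\]
All edge spacings thus stay in a compact subinterval of $(0,r)$, while all other pairs have $\mu_{ij}>r_0$. The speeds are bounded, so the solution exists for all time, without collisions or loss of edges. The final graph is connected and has $c\le N$. Theorem~\ref{thm:cycle}(i) applies from any multiple of $T$ after the last switch.

For the second claim, take the set $\cK$ constructed in Theorem~\ref{thm:cycle}(ii) for the complete graph, with $\sigma<r/2$. On this set the initial graph is complete, and it remains so. That theorem then applies with $c=N$.
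\end{proof}

\section{Analytical Example}\label{sec:example}

We now examine the law of \cite{LJ} with its quadratic potential in the field $J(x)=\frac12\|x\|^2$. It consists of \eqref{eq:asp} and
\begin{equation}\label{eq:old}
v_i=-\frac{K_f}{|\cN_i|}o_i^\top g_i,\qquad
\omega_i=\frac{K_f}{|\cN_i|}(o_i^\perp)^\top g_i,
\end{equation}
where $g_i=\sum_{j\in\cN_i}e_{ij}u_{ij}$. Since $e_{ij}\dot D^*_{ij}\ge0$, the function $W=\frac12\sum_{\cE}e_{ij}^2$ satisfies
\begin{equation}\label{eq:W}
\dot W\le-\sum_i|\cN_i|v_i^2/K_f .
\end{equation}

Let $\cG$ be the wheel formed by a hub and a rim cycle of $n\ge8$ agents, with $n$ even. Put $\kappa=2\sin(\pi/n)<1$. This graph is $3$-colorable, so placing the color classes at the corners of an equilateral triangle gives every edge the length $\dn$. A small perturbation then separates all the agents. Thus every band is realizable.

\begin{proposition}\label{prop:wheel}
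If $\rho<1/\kappa$, the closed loop \eqref{eq:model}, \eqref{eq:asp}, \eqref{eq:old} has a collision-free solution along which $\sum_{\cE}e_{ij}$ tends to a negative limit. If in addition $\rho$ is sufficiently close to $1/\kappa$, then $\liminf_{t\to\infty}\max_{\cE}|e_{ij}|>0$ for a nonempty open set of initial positions and headings.
\end{proposition}

\begin{proof}
Place the rim on a regular polygon of radius $R>0$ centered at the hub, with radial headings. The force on the hub is zero and the forces on the rim are radial, so this form is preserved. Use the index $1$ for spokes and $2$ for rim edges. Then $e_1=R-D_1^*$, $e_2=\kappa R-D_2^*$, and $\dot R=-K_fy/3$, where
\[
y=e_1+\kappa e_2=(1+\kappa^2)R-D_1^*-\kappa D_2^* .
\]
As $D_1^*,D_2^*\in(a,b)$, the radius stays in a compact subinterval of $(0,\infty)$, and $\dot y$ is bounded. By \eqref{eq:W}, $y\in L^2$, so $y\to0$. On the other hand,
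\[
z:=\kappa e_1-e_2=D_2^*-\kappa D_1^*\ge a-\kappa b=:\beta>0 .
\]
Solving for the errors gives
\[
e_1=\frac{y+\kappa z}{1+\kappa^2},\qquad e_2=\frac{\kappa y-z}{1+\kappa^2}.
\]
Eventually $e_1$ is above a positive constant and $e_2$ is below a negative one. The integrators in \eqref{eq:asp} therefore diverge, with $D_1^*\to b$, $D_2^*\to a$ and $z\to\beta$. Consequently
\[
\sum_{\cE}e_{ij}\to-\frac{n(1-\kappa)\beta}{1+\kappa^2}<0,\qquad
W\to\frac{n\beta^2}{2(1+\kappa^2)} .
\]

For the second claim, keep $\dn$ fixed and let $[a_0,b_0]$ be the band of ratio $1/\kappa$. Identify configurations that differ by a rigid motion. Let $X^0$ be the regular wheel with spokes $b_0$ and rim edges $a_0$, and let $\cU$ be a small compact neighborhood of it.

In $\cU$, the $n$ angles at the hub sum to $2\pi$. By the law of cosines, each is strictly increasing in its rim edge and strictly decreasing in its two spokes. If all lengths are in $[a_0,b_0]$, each angle is thus at least $2\pi/n$, and equality forces the configuration $X^0$. Hence there is $\delta>0$ such that
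\[
\frac12\sum_{\cE}\operatorname{dist}(\mu_{ij},[a_0,b_0])^2\ge\delta\quad\text{on }\partial\cU .
\]
For $\rho<1/\kappa$ we have $[a,b]\subset(a_0,b_0)$. So $W\ge\delta$ on $\partial\cU$, and $\max_{\cE}|\eps_{ij}|$ has a positive minimum on $\cU$.

As $\rho\uparrow1/\kappa$, we have $\beta\to0$, and the limit of the symmetric solution tends to $X^0$. For $\rho$ close enough to $1/\kappa$, that solution is at some finite time in the interior of $\cU$ with $W<\delta$. By continuous dependence, so is every solution with nearby initial positions and headings. By \eqref{eq:W}, these solutions never leave $\cU$.
\end{proof}

Since $1/\kappa>n/(2\pi)$, the first claim contradicts \cite[Theorem III.1]{LJ} for every $\lambda$ once $n$ is large. The second shows that the law \eqref{eq:old} can fail on an open set even when $\rho$ is proportional to $N$. On the same graph, Theorem~\ref{thm:degree} needs only $\rho\ge4\sqrt{2n}$.

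\section{Conclusion}\label{sec:conclusion}

A bounded adaptive spacing policy does not by itself guarantee flocking cohesion. For fields satisfying Assumption~\ref{as:field} and static connected graphs, a band ratio of $4\sqrt{2\Delta}$ suffices from almost every configuration, whatever the number of agents, and this order is optimal in the worst case. The ratio $c-1$ is necessary and sufficient for collision-free convergence that is continuous in the initial positions and uniform on compact sets. We have not determined the best constant in front of $\sqrt\Delta$, bounded the entry time of the first law, or extended that law to dynamic graphs.

\end{document}
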